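\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ee}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{An Elementary Proof of the High-Frequency Limit for\\
Exponential Utility under Fractional Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dolinsky found the growth rate, as $n\to\infty$, of the optimal certainty
equivalent for an exponential-utility investor who trades a fractional Brownian
motion over $n$ periods of equal length. We give a short, self-contained proof
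of this theorem for every Hurst parameter $H\in(0,1)$. A Gaussian integral and
the inequalities of Jensen and Cauchy--Schwarz place the certainty equivalent
between two explicit expressions in the spectral density of the increments and
its $n$th Fej\'er mean. Fatou's lemma then gives the limit. The argument does
not call on utility duality, Szeg\H{o}'s limit theorem or Kolmogorov's
interpolation formula. We also simplify the proofs of Dolinsky's two companion
results, on the optimal positions and on power utility in a positive-price
model with investment fractions in $[0,1]$.
\end{abstract}

\section{Introduction and Main Results}

Fix $H\in(0,1)$ and let $B^H$ be a fractional Brownian motion, that is, a
centered Gaussian process with
\[
\E\left[B^H_tB^H_u\right]=\tfrac12\left(t^{2H}+u^{2H}-|t-u|^{2H}\right),
\qquad t,u\geq0.
\]
For $H\neq1/2$, continuous trading in such an asset allows arbitrage
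\cite{R,C}. Trading on a finite grid does not, and one may ask how fast the
attainable gains grow as the grid is refined. Guasoni, Mishura and R\'asonyi
\cite{GMR} answered this question for a local mean--variance criterion, and
Dolinsky \cite{D} answered it for exponential utility.

The proof in \cite{D}, the only earlier one that we know of, rests on three
theorems. The first is the solution of the finite Gaussian problem, which
Dolinsky and Zuk \cite{DZ} obtained by duality with martingale measures. The
second is Szeg\H{o}'s limit theorem for integrable symbols (see \cite{GLZ}).
The third is Kolmogorov's formula \cite{K} for the error in interpolating a
stationary sequence. This paper gives a proof of about one page that assumes
none of the three.

We work in the model of \cite{D}. A risky asset $S=B^H$ is traded at the dates
$0,1/n,\ldots,1$, and the interest rate is zero. Let
$\mathcal F_{j/n}:=\sigma(S_0,S_{1/n},\ldots,S_{j/n})$. The set $\mathcal A_n$
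consists of all adapted real-valued sequences
$\gamma=(\gamma_{j/n})_{j=0}^{n-1}$, with no integrability requirement. The
terminal wealth and the optimal certainty equivalent are
\begin{equation}\label{problem}
V_1^\gamma:=\sum_{j=1}^n\gamma_{\frac{j-1}{n}}
\left(S_{\frac jn}-S_{\frac{j-1}{n}}\right),
\qquad
C_n:=-\log\inf_{\gamma\in\mathcal A_n}\E\left[e^{-V_1^\gamma}\right].
\end{equation}
Here the horizon and the risk aversion equal one. Other values reduce to these
by scaling.

\subsection{Spectral Density and Fej\'er Means}

We write $\av{g}:=\frac1{2\pi}\int_{-\pi}^{\pi}g(\lambda)\,d\lambda$. The
normalized increments $X_j:=n^H(S_{j/n}-S_{(j-1)/n})$, $1\le j\le n$, form a
centered Gaussian vector with covariance matrix
\[
\Gamma_n:=\bigl(\rho(j-k)\bigr)_{j,k=1}^n,
\qquad
\rho(k):=\tfrac12\left(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\right).
\]
One has $\rho(k)=\av{fe^{ik\lambda}}$, where $f=f_H$ is the spectral density of
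fractional Gaussian noise \cite{Sinai}:
\[
f_H(\lambda)=2\Gamma(2H+1)\sin(\pi H)(1-\cos\lambda)
\sum_{m\in\mathbb Z}|\lambda+2\pi m|^{-1-2H}.
\]
On $0<|\lambda|\le\pi$ this function is continuous and lies between two
positive multiples of $|\lambda|^{1-2H}$. In particular $f$, $1/f$ and $\log f$
are integrable.

Let $\ee=\ee(\lambda)$ be the column vector $(e^{ij\lambda})_{j=1}^n$, and let
${}^*$ denote the conjugate transpose. Entry by entry,
\begin{equation}\label{frame}
\av{\ee\ee^*}=I,\qquad \av{f\,\ee\ee^*}=\Gamma_n.
\end{equation}
Since $f>0$ almost everywhere, these identities show that $\Gamma_n$ is
positive definite. The strictly positive function
\begin{equation}\label{fejer}
F_n(\lambda):=\frac1n\,\ee^*\Gamma_n\ee
=\sum_{|k|<n}\left(1-\frac{|k|}{n}\right)\rho(k)e^{-ik\lambda}
\end{equation}
is the $n$th Fej\'er mean of $f$, and $\av{F_n}=\av f$. Fej\'er's theorem says
that these means of an integrable function converge to it at each point of
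continuity \cite[Chapter~I, Section~3]{Katz}. Thus $F_n(\lambda)\to f(\lambda)$
for $0<|\lambda|<\pi$.

\subsection{Main Results}

The limit \eqref{limit} below is the main theorem of \cite{D} (Theorem~1.1
there). We deduce it from bounds that hold at every trading frequency.

\begin{theorem}\label{thm1}
For every $H\in(0,1)$ and $n\geq1$,
\begin{equation}\label{bounds}
\av{\log f}+\log\av{1/F_n}
\;\le\;\frac{2C_n}{n}\;\le\;
\av{\log F_n}+\log\av{1/f}.
\end{equation}
The two bounds have a common limit, and
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac{C_n}{n}
=\frac12\left[\frac1{2\pi}\int_{-\pi}^{\pi}\log f_H(\lambda)\,d\lambda
+\log\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{f_H(\lambda)}\right)\right].
\end{equation}
\end{theorem}

Two ingredients of the proof come from earlier work. The finite-$n$ formulas
\eqref{value} and \eqref{optimizer} are due to Dolinsky and Zuk \cite{DZ}, as
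is the observation that the off-diagonal part of the Gaussian exponent is a
trading gain. We verify the formulas by direct integration. The two-sided use
of Jensen's inequality in \eqref{BL} is due to Berezin \cite{Ber} and Lieb
\cite{Lieb}, and it is a known route to limit theorems of Szeg\H{o} type; see,
for example, \cite{CM}. That device controls eigenvalues, whereas $C_n$ also
depends on the product of the diagonal entries of $\Gamma_n^{-1}$. The point of
our proof is that a weighted Cauchy--Schwarz inequality, \eqref{CS}, bounds
this product in terms of the same Fej\'er mean.

The second result is Theorem~1.2 of \cite{D}.

\begin{theorem}\label{thm2}
For every $H\in(0,1)$ and $n\ge1$, problem \eqref{problem} has an almost surely
unique optimizer $\gamma^n$. As $n\to\infty$, the finite-dimensional
distributions of $(n^{-H}\gamma^n_{\lfloor nt\rfloor/n})_{t\in(0,1)}$ converge
to those of a family of independent centered Gaussian variables with variance
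$\av{f|q|^2}$, where
\begin{equation}\label{q}
q(\lambda):=\sum_{k=1}^\infty c_ke^{-ik\lambda},
\qquad
c_k:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{iku}}{f(u)}\,du,
\end{equation}
and the series converges in $L^2(f\,d\lambda)$.
\end{theorem}

For this theorem we keep the projection argument of \cite{D}. Its one deep
input is the Hunt--Muckenhoupt--Wheeden theorem \cite{HMW}, which we replace by
a short computation based on an idea of Helson and Szeg\H{o} \cite{HS}.

\subsection{Power Utility Extension}

The second model in \cite{D} has the positive price
$\widetilde S_t=\exp(B_t^H-t^{2H}/2)$ and the same filtration. In period $j$
the investor holds an $\mathcal F_{(j-1)/n}$-measurable fraction
$\pi_{j-1}\in[0,1]$ of wealth in the risky asset. Terminal wealth per unit of
initial capital is then
\[
W^\pi:=\prod_{j=1}^n\left(1-\pi_{j-1}+\pi_{j-1}e^{Y_j}\right),
\qquad
Y_j:=\log\bigl(\widetilde S_{j/n}/\widetilde S_{(j-1)/n}\bigr).
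\]
Put $J_{n,p}(\pi):=p^{-1}\log\E[(W^\pi)^p]$ for $p\ne0$,
$J_{n,0}(\pi):=\E[\log W^\pi]$, and $G_{n,p}:=\sup_\pi J_{n,p}(\pi)$. Let
$m_j:=\E[X_j\mid\mathcal F_{(j-1)/n}]$, and define the binary strategy
$\widehat\pi=\widehat\pi^{(n)}$ by $\widehat\pi_{j-1}:=\mathbf 1_{\{m_j>0\}}$.

\begin{theorem}\label{thm3}
For every fixed $H\in(0,1)$ and $p\in\R$,
\[
\lim_{n\to\infty}\frac{G_{n,p}}{n^{1-H}}
=\lim_{n\to\infty}\frac{J_{n,p}(\widehat\pi)}{n^{1-H}}
=\sqrt{\frac{1-\nu_H}{2\pi}},
\qquad \nu_H:=\exp\av{\log f}.
\]
\end{theorem}

For $p<1$, which covers power and logarithmic utility, this is Theorem~1.3 of
\cite{D}. The proof in Section~\ref{sec:power} treats all exponents together.

\section{Proof of the Main Results}

In this section $\Gamma:=\Gamma_n$ and $\Lambda:=\Gamma_n^{-1}$.

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Step 1: The value.}
Any strategy has the form $n^{-H}\gamma_{(j-1)/n}=g_j(X_1,\ldots,X_{j-1})$ with
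Borel functions $g_j$. The function $b_j:=g_j+\sum_{k<j}\Lambda_{jk}x_k$ also
depends only on $x_1,\ldots,x_{j-1}$. Multiplying $\exp(-\sum_jg_jx_j)$ by the
Gaussian density of $(X_1,\ldots,X_n)$ gives
\[
\E\left[e^{-V_1^\gamma}\right]
=\frac1{\sqrt{\det\Gamma}}\int_{\R^n}\prod_{j=1}^n
\frac{e^{-b_jx_j-\Lambda_{jj}x_j^2/2}}{\sqrt{2\pi}}\,dx.
\]
The integral of the $j$th factor over $x_j$ is
$\Lambda_{jj}^{-1/2}\exp\bigl(b_j^2/(2\Lambda_{jj})\bigr)\ge\Lambda_{jj}^{-1/2}$.
Apply this bound to $x_n,x_{n-1},\ldots,x_1$ in turn, which is allowed because
the integrand is positive. Equality holds throughout if and only if every $b_j$
vanishes almost everywhere. Hence
\begin{equation}\label{value}
2C_n=\log\det\Gamma+\sum_{j=1}^n\log\Lambda_{jj},
\end{equation}
and the unique optimizer is
\begin{equation}\label{optimizer}
n^{-H}\gamma^n_{(j-1)/n}=-\sum_{k<j}\Lambda_{jk}X_k.
\end{equation}

\emph{Step 2: The eigenvalues.}
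Let $u_1,\ldots,u_n$ be orthonormal eigenvectors of $\Gamma$ with eigenvalues
$\mu_1,\ldots,\mu_n$, and put $w_k:=|u_k^*\ee|^2$. By \eqref{frame} and
\eqref{fejer},
\[
\av{w_k}=1,\qquad \mu_k=\av{fw_k},\qquad
\frac1n\sum_kw_k=1,\qquad F_n=\frac1n\sum_k\mu_kw_k.
\]
So each eigenvalue is an average of values of $f$, and each value of $F_n$ is
an average of eigenvalues. For the convex functions $\varphi(x)=-\log x$ and
$\varphi(x)=1/x$, Jensen's inequality gives
$\varphi(F_n)\le\frac1n\sum_k\varphi(\mu_k)w_k$ and
$\varphi(\mu_k)\le\av{\varphi(f)w_k}$. Averaging the first inequality over
$\lambda$ and the second over $k$, we get
\begin{equation}\label{BL}
\av{\varphi(F_n)}\le\frac1n\sum_k\varphi(\mu_k)\le\av{\varphi(f)}.
\end{equation}
In particular,
\begin{equation}\label{det}
\av{\log f}\le\frac1n\log\det\Gamma\le\av{\log F_n},
\qquad
\frac1n\tr\Lambda\le\av{1/f}.
\end{equation}

\emph{Step 3: The diagonal.}
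Let $D$ be the diagonal matrix with entries $1/\Lambda_{jj}$. The
Cauchy--Schwarz inequality for the vectors $\Gamma^{1/2}\ee$ and
$\Gamma^{-1/2}D\ee$ reads
\begin{equation}\label{CS}
(\tr D)^2=(\ee^*D\ee)^2\le nF_n\cdot\ee^*D\Lambda D\ee.
\end{equation}
Divide by $F_n$ and average over $\lambda$. Since
$\av{\ee^*D\Lambda D\ee}=\tr(D\Lambda D)=\tr D$, the result is
$\av{1/F_n}\le n/\tr D$. The right side is the harmonic mean of the
$\Lambda_{jj}$. The inequalities between the harmonic, geometric and arithmetic
means, together with \eqref{det}, therefore give
\begin{equation}\label{diag}
\av{1/F_n}\le\Bigl(\prod_{j=1}^n\Lambda_{jj}\Bigr)^{1/n}
\le\frac1n\tr\Lambda\le\av{1/f}.
\end{equation}
Substituting \eqref{det} and \eqref{diag} into \eqref{value} proves
\eqref{bounds}.

\emph{Step 4: The limit.}
Recall that $F_n\to f$ almost everywhere and $\av{F_n}=\av f$. Fatou's lemma,
applied to the positive functions $1/F_n$ and $F_n-\log F_n$, yields
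\[
\liminf_{n\to\infty}\av{1/F_n}\ge\av{1/f},
\qquad
\limsup_{n\to\infty}\av{\log F_n}\le\av{\log f}.
\]
By \eqref{diag} and \eqref{det}, it follows that $\av{1/F_n}\to\av{1/f}$ and
$\av{\log F_n}\to\av{\log f}$. This proves \eqref{limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Existence and uniqueness were established with \eqref{optimizer}. We work in
$L^2(f\,d\lambda)$ with the norm $\|g\|^2:=\av{f|g|^2}$. This space contains
$1/f$, and the trigonometric polynomials are dense in it. Fourier coefficients
are continuous functionals on it, because $\av{|g|}\le\|g\|\av{1/f}^{1/2}$.

\emph{Truncation of Fourier series.}
For a trigonometric polynomial $g=\sum_ka_ke^{ik\lambda}$ and $m\in\mathbb Z$,
let $P_mg:=\sum_{k<m}a_ke^{ik\lambda}$. We claim that
\begin{equation}\label{riesz}
\|P_mg\|\le K\|g\|,
\end{equation}
where $K$ depends only on $H$. Multiplication by $e^{-im\lambda}$ is an
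isometry, so we may take $m=0$.

Let $h(\lambda):=(1-e^{i\lambda})^{1-2H}$, with the principal branch. Then
$|h|$ is comparable to $f$, and $|\arg h|\le|1-2H|\pi/2<\pi/2$. Hence there are
constants $\alpha,\beta>0$ with
\[
\alpha f\le\operatorname{Re}h\le|h|\le\beta f.
\]
Moreover, $\av{he^{ik\lambda}}=0$ for $k\ge1$. Indeed, for $0<r<1$ the power
series of $(1-re^{i\lambda})^{1-2H}$ shows that this function has the same
property. We may let $r\uparrow1$ by dominated convergence, since
$|1-e^{i\lambda}|/2\le|1-re^{i\lambda}|\le2$.

Put $u:=P_0g$. The polynomial $(g-u)\bar u$ has only positive frequencies, so
$\av{h(g-u)\bar u}=0$. Therefore
\[
\alpha\|u\|^2\le\operatorname{Re}\av{h|u|^2}
=\operatorname{Re}\av{hg\bar u}\le\beta\|g\|\,\|u\|,
\]
which is \eqref{riesz}.

The operators $P_m$ thus extend to $L^2(f\,d\lambda)$ with norm at most $K$. As
$m\to\infty$, $P_{-m}g\to0$ for polynomials $g$, and hence for all $g$. By
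continuity of the Fourier coefficients, $(P_0-P_{-m})(1/f)$ is the $m$th
partial sum in \eqref{q}. So that series converges, and $q=P_0(1/f)$.

\emph{Convergence of the covariances.}
As in \cite{D}, let $Q_{n,j}:=\sum_{k=1}^n\Lambda_{jk}e^{i(k-j)\lambda}$. For
$1\le l\le n$,
\[
\av{f\,(Q_{n,j}-1/f)\,e^{-i(l-j)\lambda}}=(\Lambda\Gamma)_{jl}-I_{jl}=0.
\]
So $Q_{n,j}$ is the best approximation to $1/f$ by polynomials with frequencies
in $[1-j,n-j]$. Fix $s,t\in(0,1)$ and take $j=\lfloor ns\rfloor+1$ and
$l=\lfloor nt\rfloor+1$. By density, $Q_{n,j}$ and $Q_{n,l}$ tend to $1/f$, and
by \eqref{riesz} their images under $P_0$ tend to $q$. Formula
\eqref{optimizer} now gives
\[
n^{-2H}\Cov\left(\gamma^n_{\frac{j-1}{n}},\gamma^n_{\frac{l-1}{n}}\right)
=\av{f\,P_0Q_{n,j}\,\overline{P_0Q_{n,l}}\,e^{i(j-l)\lambda}}
=\av{f|q|^2e^{i(j-l)\lambda}}+o(1).
\]
The limit is $\av{f|q|^2}$ if $s=t$. If $s\neq t$, it is zero by the
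Riemann--Lebesgue lemma. The positions are centered and jointly Gaussian, so
the theorem follows.
\end{proof}

\section{Power Utility: One Estimate for All Exponents}\label{sec:power}

We retain three things from \cite{D}: the decomposition into forecasts and
innovations, the identification of the constant, and the use of Gaussian
concentration. The last is the following statement \cite[Theorem~5.5]{BLM}. If
$M$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then
\begin{equation}\label{conc}
\log\E\left[e^{tM}\right]\le t\,\E[M]+t^2\sigma^2/2,\qquad t\in\R.
\end{equation}
In particular, \eqref{conc} holds for the maximum of finitely many centered,
jointly Gaussian variables with variances at most $\sigma^2$.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Put $\delta:=n^{-H}$, $\varepsilon_j:=X_j-m_j$ and $M:=\sum_{j=1}^nm_j^+$, where
$m^+:=\max(m,0)$. Each $\varepsilon_j$ is centered, Gaussian and independent of
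$\mathcal F_{(j-1)/n}$. Its variance $v_j\le1$ does not depend on $n$.

\emph{The forecasts.}
By stationarity, the prediction errors $v_j$ are nonincreasing. The map from
$(X_j)$ to $(\varepsilon_j)$ is triangular with unit diagonal, so
$v_1\cdots v_n=\det\Gamma_n$. By \eqref{det} and Step~4 above,
$(\det\Gamma_n)^{1/n}\to\nu_H$. Thus $v_j\to\nu_H$, and since
$\Var(m_j)=1-v_j$,
\begin{equation}\label{mean}
\frac{\E[M]}{n}=\frac1n\sum_{j=1}^n\sqrt{\frac{1-v_j}{2\pi}}
\longrightarrow\sqrt{\frac{1-\nu_H}{2\pi}}.
\end{equation}
Next, $M$ is the maximum of $\sum_{j\in A}(X_j-\varepsilon_j)$ over
$A\subseteq\{1,\ldots,n\}$. The covariances $\rho(k)$, $k\ne0$, are all
nonpositive if $H\le1/2$ and all nonnegative if $H\ge1/2$. Accordingly,
$\Var(\sum_{j\in A}X_j)$ is at most $n$ or at most $n^{2H}$. Also
$\Var(\sum_{j\in A}\varepsilon_j)\le n$. So \eqref{conc} holds with
$\sigma^2:=4\max(n,n^{2H})$.

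\emph{The wealth.}
We have $Y_j=\delta m_j+\delta\varepsilon_j+d_j$, where the constants $d_j\le0$
sum to $-1/2$. Let
$R^\pi:=\prod_j(1-\pi_{j-1}+\pi_{j-1}e^{\delta\varepsilon_j})$. Comparing
factor by factor, we obtain
\begin{equation}\label{wealth}
W^\pi\le e^{\delta M}R^\pi\quad\text{for every }\pi,
\qquad
W^{\widehat\pi}\ge e^{-1/2}e^{\delta M}R^{\widehat\pi}.
\end{equation}
Let $|r|\ge1$. Then $y\mapsto y^{2r}$ is convex on $(0,\infty)$, so
\[
\E\left[(1-\pi_{j-1}+\pi_{j-1}e^{\delta\varepsilon_j})^{2r}
\,\middle|\,\mathcal F_{(j-1)/n}\right]
\le1-\pi_{j-1}+\pi_{j-1}e^{2r^2\delta^2}\le e^{2r^2\delta^2}.
\]
Hence $\E[(R^\pi)^{2r}]\le e^{2nr^2\delta^2}$. The Cauchy--Schwarz inequality
and \eqref{conc} give, for every $\pi$,
\begin{equation}\label{moment}
\log\E\left[(e^{\delta M}R^\pi)^r\right]\le r\delta\,\E[M]+r^2\eta_n,
\qquad
\eta_n:=\delta^2(\sigma^2+n)\le5\max(n^{1-2H},1).
\end{equation}
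Take $r:=\max(1,|p|)$. By Jensen's inequality, $J_{n,p}(\pi)$ is nondecreasing
in $p$. Using \eqref{wealth}, and \eqref{moment} for $r$ and for $-r$, we
conclude that
\[
\delta\,\E[M]-r\eta_n-\tfrac12
\le J_{n,-r}(\widehat\pi)\le J_{n,p}(\widehat\pi)\le G_{n,p}\le G_{n,r}
\le\delta\,\E[M]+r\eta_n.
\]
Divide by $n\delta=n^{1-H}$ and apply \eqref{mean}.
\end{proof}

\section{Discussion of the Proofs}

In \cite{D}, the two terms of \eqref{value} are handled by separate theories.
The determinant is covered by Szeg\H{o}'s theorem. The entries $\Lambda_{jj}$
are read as reciprocal interpolation errors in a two-sided sequence, and their
limit is found through martingale convergence, Kolmogorov's formula and a
double limit that separates interior from boundary indices. In the proof above,
\eqref{det} and \eqref{diag} bound both terms for each fixed $n$, and the only
convergence needed is $F_n\to f$. The instance of Szeg\H{o}'s theorem used in
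Section~\ref{sec:power} comes out as a by-product. In that section, the
comparison \eqref{wealth} removes the Taylor expansion of log wealth, the
exponential moments of a Gaussian quadratic form, and the three cases for the
sign of $p$ that appear in \cite{D}.

The proof of Theorem~\ref{thm1} makes no real use of the fractional structure.
It applies when the normalized increments are the first $n$ terms of any fixed
centered stationary Gaussian sequence that has a spectral density $f$ with
$\log f$ integrable. In that case $F_n\to f$ almost everywhere by Lebesgue's
form of Fej\'er's theorem \cite[Chapter~I, Section~3]{Katz}, and the four steps
are unchanged. They give \eqref{bounds} and \eqref{limit}, with the limit equal
to $+\infty$ when $1/f$ is not integrable.

\end{document}
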